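\documentclass[11pt]{amsart}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\rs}{\rightsquigarrow}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title[Universal approximation for hyperbolic Neural PDEs]{Universal approximation in sharp time for hyperbolic Neural Partial Differential Equations}
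\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bensoussan, Tran and Wang model a reversible convolutional network by a semilinear wave equation whose potential is the trainable parameter. They prove that one sample, with a polynomial initial displacement or velocity, can be steered close to any target. Supervised learning, however, requires one control that serves all samples at once.

We prove a universal approximation theorem for their equation. The activation is any nonlinear Lipschitz function vanishing at the origin, and the inputs form any compact family of finite-energy states. With $2d+1$ scalar controls, the flow at time $T$ approximates every continuous assignment of targets, uniformly and in the energy norm, as soon as $T$ exceeds an explicit radius $T_*\in[0,\infty]$ determined by the inputs and the symmetries of the activation. No lifting or read-out layer is used. The conclusion fails for $T<T_*$. It also fails for linear activations as soon as there are two samples.
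\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A residual network with many thin layers behaves like a differential equation, and training it amounts to choosing a control. When the layers are convolutions with small stencils, the equation is a partial differential equation (PDE). Ruthotto and Haber \cite{RH} used this observation to design parabolic and hyperbolic architectures. The hyperbolic ones are reversible, so their intermediate states need not be stored.

Bensoussan, Tran and Wang \cite{BTW} began a control theory for these Neural PDEs, and pointed out that universal approximation theorems are missing for them. Their controllability theorem \cite[Theorem 4.3]{BTW} concerns a semilinear wave equation built on the Ornstein--Uhlenbeck operator. It steers a single state approximately to any target, in any time. The initial displacement must be a nonzero polynomial, or else be zero with a nonzero polynomial velocity. The proof adapts Pozzoli's work on the torus \cite{Poz} to the linear equation, and then cancels the activation $\sigma$ by adding $\sigma(m)/m$ to the potential. The resulting control is tailored to one sample.

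For a single state, the strongest related result we know is due to Beauchard, Perrin and Pozzoli \cite{BPP}, who study the linear Klein--Gordon equation on $\mathbb T^d$ with bilinear controls. For data in $H^1\times H^1$, they show that the minimal time is zero if the data vanish only on a null set. For $d\le2$, they show that it is the radius of the largest ball on which the data vanish. They ask whether this formula holds for all finite-energy data and all $d$.

With several samples, a new difficulty appears. The linear equation conserves the symplectic product of any two solutions, whatever the potential. Two samples therefore cannot be given arbitrary targets unless the activation is put to use.

In this paper we show that every nonlinear Lipschitz activation removes this obstruction, and that it does so for a whole compact family of samples (see Theorem \ref{thm:main}). What remains is the finite speed of propagation, which gives the exact threshold time. The theorem holds in every dimension and for all finite-energy data, and it uses only the $2d+1$ scalar controls that \cite{BTW} uses for the linear equation. The problem is formulated in Section \ref{sec:model} and solved in Section \ref{sec:main}.

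Several ingredients are borrowed. The saturation argument is that of \cite{Poz,BTW}, which follows \cite{AS,DN}. Fast dilations and the transfer of velocity to displacement appear in \cite{BPP}; we need nonlocal versions of both. Coupling two points through a closed loop of an auxiliary oscillator is an idea familiar from trapped-ion gates \cite{SM}. Implementing a causal map on two copies of the system is related to Whitehead's lemma and to \cite{ANW}. Lemma \ref{lem:SW} is a variant, without constants, of a theorem of de Leeuw and Katznelson \cite{dLK}, proved by the method of de Branges \cite{dB}. Subsection \ref{sub:spread} uses geometric optics in the manner of inverse problems \cite{RS}.

For neural ordinary differential equations, simultaneous control and universal approximation are studied in \cite{AS2,RZ}, and for finite-dimensional Hamiltonian systems in \cite{KPS,ZAF}. Chen, He and Tai \cite{CHT} prove universal approximation for abstract neural flows between Hilbert spaces, composed with affine input and output maps. In our setting there are no such maps, the dynamics is local in space, and only a potential is trained.

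\section{Hyperbolic Neural Partial Differential Equations}\label{sec:model}

\subsection{The model}
Let $d\ge1$, and let $\sigma:\R\to\R$ be Lipschitz with $\sigma(0)=0$. The equation of \cite[Section 4]{BTW}, a continuum version of the leapfrog network, is
\begin{equation}\label{eq:pde}
\partial_t^2m-\Delta m+2x\cdot\nabla m+\theta(x,t)m=\sigma(m),\qquad x\in\R^d.
\end{equation}
The state $M=(m,v)$, with $v=\partial_tm$, lies in $\cH=H^1_\omega(\R^d)\times L^2_\omega(\R^d)$, where $\omega=e^{-|x|^2}$. Solutions are real-valued mild solutions. Put
\[
\phi(s)=2\sqrt\pi\int_0^se^{-y^2}dy,\qquad \Phi(x)=(\phi(x_1),\dots,\phi(x_d)).
\]
Then $\Phi:\R^d\to(-\pi,\pi)^d$ is a diffeomorphism whose Jacobian is a constant multiple of $\omega$. A control is \emph{admissible} if
\begin{equation}\label{eq:control}
\theta(x,t)=\mathfrak p_0(t)+\sum_{j=1}^d\big(\mathfrak p_{2j-1}(t)\cos\phi(x_j)+\mathfrak p_{2j}(t)\sin\phi(x_j)\big)
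\end{equation}
with piecewise constant real functions $\mathfrak p_0,\dots,\mathfrak p_{2d}$.

\subsection{From one sample to a family of samples}
Let $K$ be a nonempty compact metric space. A \emph{family} is a continuous map $X:K\to\cH$, written $a\mapsto X^a$. Convergence of families means uniform convergence. The learning task is to send a family of inputs $X_0$ close to a family of targets $X_T$ with one control.

The \emph{symmetries} of the activation form the closed set
\[
G_\sigma=\{\lambda\in\R:\ \sigma(\lambda s)=\lambda\sigma(s)\text{ for all }s\in\R\}.
\]
It contains $0$ and $1$, and its nonzero elements form a group. It equals $[0,\infty)$ for ReLU and $\{0,\pm1\}$ for $\tanh$. If $m$ solves \eqref{eq:pde} and $\lambda\in G_\sigma$, then $\lambda m$ solves it too.

\begin{definition}
A \emph{relation} is a triple $(a,b,\lambda)\in K\times K\times G_\sigma$ with $|\lambda|\le1$, such that $a\ne b$ or $\lambda=0$. A family $X$ \emph{satisfies} it on an open set if $X^a=\lambda X^b$ a.e.\ on that set. We denote by $T_*(X)\in[0,\infty]$ the supremum of the radii of the balls on which $X$ satisfies some relation, with $T_*(X)=0$ if there is no such ball.
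\end{definition}

The restriction $|\lambda|\le 1$ loses nothing, since $a$ and $b$ may be exchanged.

\section{Bilinear Control and Universal Approximation}\label{sec:main}

\begin{assumption}\label{asp}
Either $\sigma$ is not linear, or $K$ is a single point.
\end{assumption}

\begin{thm}\label{thm:main}
Let $X_0:K\to\cH$ be a family and let $T>0$.
\begin{enumerate}[\rm(i)]
\item Suppose that Assumption \ref{asp} holds and that $T>T_*(X_0)$. For every family $X_T:K\to\cH$ and every $\varepsilon>0$, there is an admissible control on $[0,T]$ such that the solutions $m^a$ of \eqref{eq:pde} with initial states $X_0^a$ satisfy
\[
\sup_{a\in K}\big\|(m^a(\cdot,T),\partial_tm^a(\cdot,T))-X_T^a\big\|_{H^1_\omega\times L^2_\omega}<\varepsilon .
\]
\item If Assumption \ref{asp} fails, or if $T<T_*(X_0)$, the conclusion of {\rm(i)} is false.
\end{enumerate}
\end{thm}

\begin{remark}
\leavevmode
\begin{itemize}
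\item If $K$ is a point, $T_*$ is the supremum of the radii of the balls on which the initial state vanishes. It is zero when one component is a nonzero polynomial. Hence Theorem \ref{thm:main} contains \cite[Theorem 4.3]{BTW}.
\item If $K$ is finite, the theorem gives simultaneous approximate controllability of any number of samples.
\item If $K\subset\cH$ is compact and $X_0$ is the inclusion, (i) says that the flow maps at time $T$ are dense in $C(K;\cH)$. For example, let the displacements in $K$ be distinct, real-analytic, and normalized by $\int m\,\omega\,dx=1$. Then $T_*=0$, and density holds for every $T>0$ and every nonlinear $\sigma$.
\end{itemize}
\end{remark}

Part (i) follows from two propositions. The first one carries most of the work.

\begin{prop}\label{prop:short}
Let Assumption \ref{asp} hold and let $T_*(X)=0$. Then admissible controls of arbitrarily short duration steer $X$ arbitrarily close to any family.
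\end{prop}

\begin{prop}\label{prop:spread}
Let $t>T_*(X_0)$. There is a bounded uniformly continuous potential on $\R^d\times[0,t]$ that steers $X_0$ in time $t$ to a family $X$ with $T_*(X)=0$.
\end{prop}

In Subsections \ref{sub:vel} and \ref{sub:disp} we show that a linear symplectic map which moves supports by at most $r$ can be approximated in time $O(r)$. In Subsection \ref{sub:local} we combine such maps with the activation to prove Proposition \ref{prop:short}. Proposition \ref{prop:spread} is proved in Subsection \ref{sub:spread}.

\subsection{Well-posedness and control times}
Let $A=(-\Delta+2x\cdot\nabla+d)^{1/2}$ on $L^2_\omega$. Multiplication by $\omega^{1/2}$ maps $L^2_\omega$ unitarily onto $L^2(dx)$ and turns $A^2$ into $-\Delta+|x|^2$. We call this the \emph{flat picture}. In it, the nonlinearity becomes $\omega^{1/2}\sigma(\omega^{-1/2}m)$, with the same Lipschitz constant. We have $A\ge1$, and $D(A)=H^1_\omega$ embeds compactly in $L^2_\omega$. We use the equivalent norm $\|M\|^2=\|Am\|^2+\|v\|^2$ on $\cH$. For scalar functions, $\|\cdot\|$ and $\jb{\cdot,\cdot}$ are the $L^2$ norm and inner product of the picture in use.

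After a shift of $\theta$ by the constant $d$, equation \eqref{eq:pde} reads
\begin{equation}\label{eq:A}
\partial_t^2m+A^2m+\theta m=\sigma(m).
\end{equation}
The group $e^{t\mathcal X}$ of $\partial_t^2m+A^2m=0$ is isometric. For bounded $\theta$, Duhamel's formula and Gr\"onwall's inequality give a flow map $\cS^\theta_t$ with Lipschitz constant $e^{t(\|\theta\|_\infty+\Lip\sigma)}$. It depends continuously on $\theta\in L^\infty$, uniformly on bounded sets of data. We write $\cS_t=\cS_t^0$.

If $m^a,m^b$ solve \eqref{eq:A} and $\lambda\in G_\sigma$, then $n=m^a-\lambda m^b$ is a difference of two solutions. Hence
\begin{equation}\label{eq:diff}
\partial_t^2n+A^2n+Vn=0\qquad\text{for some }V\in L^\infty .
\end{equation}
Solutions of \eqref{eq:diff} propagate with speed at most one.

For families $X,Y$, let $\T(X,Y)$ be the infimum of all $T$ such that admissible controls of duration at most $T$ steer $X$ arbitrarily close to $Y$. For a continuous map $\Psi:\cH\to\cH$, let $\T(\Psi)=\sup_X\T(X,\Psi X)$. We call these numbers \emph{costs}. Since flow maps are Lipschitz,
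\[
\T(X,Z)\le\T(X,Y)+\T(Y,Z),\qquad \T(\Psi\Psi')\le\T(\Psi)+\T(\Psi').
\]
Also, $\T(X,Y)\le\liminf\T(X,Y_n)$ if $Y_n\to Y$, and $\T(\Psi)\le\liminf\T(\Psi_n)$ if $\Psi_n\to\Psi$. Here and below, maps converge uniformly on compact sets. For sequences of bounded linear maps, this is strong convergence.

We will use the following product formula, which is proved by telescoping. Let $\Psi_t$ be a continuous flow. If $G_\delta$ has Lipschitz constant $e^{C\delta}$ and $G_\delta=\Psi_\delta+o(\delta)$ uniformly on compact sets, then $(G_{t/n})^n\to\Psi_t$.

Finally, set
\[
P_B(m,v)=(m,v+Bm),\quad P'_B(m,v)=(m+Bv,v),\quad D_S(m,v)=(Sm,(S^*)^{-1}v).
\]
We call $P_B$ a \emph{kick}, and identify functions with multiplication operators. A linear operator has \emph{radius at most $r$} if it enlarges supports by at most the distance $r$. A linear map is \emph{symplectic} if it preserves the form $\jb{m,v'}-\jb{v,m'}$.

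\subsection{Controlling the velocity}\label{sub:vel}

\subsubsection{Short-time limits and saturation}

\begin{lem}\label{lem:tau}
Let $(m_\tau,v_\tau)=\cS_\tau(m,v+\tau^{-1}g)$. As $\tau\downarrow0$, uniformly for $(m,v,g)$ in compact subsets of $\cH\times H^1_\omega$,
\[
\|A(m_\tau-m-g)\|+\tau^{-1}\|m_\tau-m-g-\tau v\|+\|v_\tau-v-\tau^{-1}g\|\to0 .
\]
\end{lem}

\begin{proof}
For $\sigma=0$ we have
\[
m_\tau=\cos(\tau A)m+\frac{\sin(\tau A)}{\tau A}(\tau v+g),\qquad v_\tau=-A\sin(\tau A)m+\cos(\tau A)(v+\tau^{-1}g).
\]
The claim then follows by dominated convergence in the spectral theorem, because $\sin s$, $(\cos s-1)/s$ and $(s^{-1}\sin s-1)/s$ are bounded and tend to $0$ with $s$. For general $\sigma$, the displacement stays bounded in $L^2_\omega$ by Gr\"onwall's inequality. The Duhamel term is thus $O(\tau)$ in $\cH$, and its first component is $O(\tau^2)$ in $L^2_\omega$.
\end{proof}

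\begin{lem}\label{lem:sat}
\leavevmode
\begin{enumerate}[\rm(a)]
\item $\T(P_\varphi)=0$ for every $\varphi\in L^\infty(\R^d)$.
\item Let $\theta$ be bounded and uniformly continuous, and let $\delta>0$. On any compact set, $\cS_t^\theta$ is a uniform limit of flow maps of admissible controls with durations in $[t,t+\delta]$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\mathcal V$ be the vector space of all $\varphi\in W^{1,\infty}$ with $\T(P_{c\varphi})=0$ for every $c\in\R$. Under the potential $-\varphi/\tau$, the state stays bounded on $[0,\tau]$, so the displacement changes by $O(\tau)$ in $L^2_\omega$. Duhamel's formula gives $\cS_\tau^{-\varphi/\tau}\to P_\varphi$. Hence $\mathcal V$ contains the $2d+1$ profiles in \eqref{eq:control}.

For $\varphi\in\mathcal V$, Lemma \ref{lem:tau} with $g=\sqrt\tau\varphi m$ gives $P_{-\varphi/\sqrt\tau}\,\cS_\tau P_{\varphi/\sqrt\tau}\to P_{-\varphi^2}$. Thus $\T(P_{-\varphi^2})=0$. The identity
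\[
\pm\cos(\alpha+\beta)=1-\tfrac12(\cos\alpha\mp\cos\beta)^2-\tfrac12(\sin\alpha\pm\sin\beta)^2
\]
shows by induction that $\cos(n\cdot\Phi+c)\in\mathcal V$ for all $n\in\Z^d$ and $c\in\R$. Every bounded $\varphi$ is an a.e.\ limit of uniformly bounded trigonometric polynomials in $\Phi$, and the corresponding kicks converge.

(b) If $\theta=\varphi(x)$, the product formula gives $(P_{-t\varphi/n}\cS_{t/n})^n\to\cS_t^\theta$, and (a) applies. A general $\theta$ is a uniform limit of step functions of time.
\end{proof}

\subsubsection{Pulses}
A \emph{pulse} is a piecewise constant real function $c$ on a bounded interval. Its \emph{transfer matrix at} $\rho\ge0$ is the propagator, over that interval, of the system $q'=p$, $p'=-(\rho+c)q$.

\begin{lem}\label{lem:pulse}
Given distinct $\rho_1,\dots,\rho_n\ge0$ and $g_1,\dots,g_n\in SL_2(\R)$, there is a pulse with transfer matrix $g_j$ at $\rho_j$ for each $j$.
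\end{lem}

\begin{proof}
Let $\mathsf e,\mathsf f,\mathsf h$ be the standard basis of $\mathfrak{sl}_2$. Consider the Lie algebra generated by $(\mathsf e-(\rho_j+c)\mathsf f)_j$ for $c=1,2$. It contains successively $(\mathsf f)_j$, $(\mathsf h)_j$, $(\mathsf e)_j$ and $(\rho_j\mathsf f)_j$. It therefore contains $(\rho_j^l\mathsf x)_j$ for all $l\geq 0$ and $\mathsf x\in\mathfrak{sl}_2$, so it is $\mathfrak{sl}_2^n$.

Under this rank condition, the two one-parameter groups generate $SL_2(\R)^n$, and the attainable semigroup contains a nonempty open set $O$ \cite{JS}. Both one-parameter groups are relatively compact, so negative times are limits of positive times and the semigroup is dense. It then meets $O^{-1}g$ for each $g$, and hence contains $g$.
\end{proof}

\subsubsection{A proposition on nonlocal kicks}

\begin{prop}\label{prop:kick}
If $B:H^1_\omega\to L^2_\omega$ is bounded, symmetric and of radius at most $r$, then $\T(P_B)\le8r$.
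\end{prop}

In the proof, a large constant potential freezes the state. Meanwhile, high-frequency waves carry a copy of the displacement to nearby points and come back to be absorbed.

\begin{proof}
We work in the flat picture.

\textbf{Step 1. Reduction to translations.}
Let $J_nm=\chi(\cdot/n)\big(\varrho_n*(\chi(\cdot/n)m)\big)$, where $\chi$ is a smooth cutoff and $\varrho_n$ are even mollifiers. Then $J_n\to I$ strongly on $L^2$ and on $D(A)$. The operator $J_nBJ_n$ has a symmetric $C_c^\infty$ kernel supported in $|x-y|\le r+o(1)$. By Riemann sums, it suffices to treat
\[
B=\sum_{l=1}^L(\gamma_l\tau_{h_l}+\tau_{-h_l}\gamma_l),\qquad \tau_hm=m(\cdot-h),\quad \gamma_l\in C_c^\infty(\R^d;\R),\quad|h_l|\le r .
\]
Fix $t_0>r$ such that $t_0/2\pi$ is a dyadic rational. We will show that $\T(P_B)\le8t_0$.

Write $h_l=t_0\xi_l/\jb{\xi_l}$, where $\jb\xi=(1+|\xi|^2)^{1/2}$. After an arbitrarily small change of the $h_l$, we may assume that each $\jb{\xi_l}$ is a dyadic rational and that
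\begin{equation}\label{eq:generic}
\sum_ln_l\xi_l\neq0,\qquad \Big|\sum_ln_l\xi_l\Big|\ne|\xi_j|\quad\text{unless }n=\pm\mathbf e_j,
\end{equation}
for all $j$ and all $n\in\Z^L$ with $1\le\sum|n_l|\le3$. Indeed, \eqref{eq:generic} is an open and dense condition. Put $\Xi=\{0,\pm\xi_1,\dots,\pm\xi_L\}$.

Let $\nu\to\infty$ through powers of $2$, and let $k=\nu^2$. Then $kt_0\jb\xi\in2\pi\Z$ for $\xi\in\Xi$ and large $\nu$. Constants below do not depend on $\nu$. For $\mu>0$ put
\[
\Omega_\mu=(\mu^2+A^2)^{1/2},\qquad\|M\|_\mu^2=\|\Omega_\mu m\|^2+\|v\|^2 .
\]
Until Step 6 we take $\sigma=0$.

\textbf{Step 2. Three operations on oscillating states.}
Consider states given by a finite sum
\[
(km,v)=\sum_\xi Z_\xi(x)e^{ik\xi\cdot x},\qquad Z_\xi=(q_\xi,p_\xi)\in D(A^2)^2,\quad Z_{-\xi}=\overline{Z_\xi}.
\]
We use three operations. Each is bounded for $\|\cdot\|_k$, uniformly in $k$, and so are its propagators between intermediate times. Each has a \emph{model}, which acts on the coefficients $Z_\xi$, does not depend on $k$, and is bounded on $D(A^2)$.

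\emph{Kicks.} Let $\varphi=\sum\varphi_\xi e^{ik\xi\cdot x}$ be a real finite sum, with each $\varphi_\xi$ constant or in $C_c^\infty$. The kick $P_{k\varphi}$ adds $\sum_{\xi'}\varphi_{\xi-\xi'}q_{\xi'}$ to $p_\xi$. This model is exact.

\emph{Pulses.} Use the potential $k^2c(kt)$, where $c$ is a fixed pulse. The model multiplies $Z_\xi$ by the transfer matrix at $|\xi|^2$. The corresponding approximate solution has residual $k^{-1}\sum(A^2q_\xi-2ik\xi\cdot\nabla q_\xi)e^{ik\xi\cdot x}$, and the duration is $O(1/k)$. So the error in $\|\cdot\|_k$ is at most
\begin{equation}\label{eq:pulseerr}
C\sum_\xi\big(k^{-1}\|AZ_\xi\|_{L^2}+k^{-2}\|A^2Z_\xi\|_{L^2}\big).
\end{equation}

\emph{Flights.} Use the potential $k^2$ during the time $t_0$, on a state with frequencies in $\Xi$. This is an isometry for $\|\cdot\|_k$ that commutes with $A$. With $\zeta_\xi=\jb\xi q_\xi+ip_\xi$, consider
\[
k^{-1}\sum_{\xi\in\Xi}\jb\xi^{-1}\Real\Big(\zeta_\xi\big(x-t\xi/\jb\xi\big)\,e^{ik(\xi\cdot x-\jb\xi t)}\Big).
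\]
When $\partial_t^2+A^2+k^2$ is applied to a summand, the terms of orders $k^2$ and $k$ cancel. Recall that $\|\nabla^2\zeta\|+\||x|^2\zeta\|\le C\|A^2\zeta\|$. Hence the residual, and the mismatch of the velocities at the two ends, are bounded in $L^2$ by
\begin{equation}\label{eq:flighterr}
Ck^{-1}\sum_\xi\|A^2Z_\xi\|_{L^2} .
\end{equation}
Up to this error, a flight translates $\zeta_\xi$ by $t_0\xi/\jb\xi$. Its model thus fixes $Z_0$ and acts on
\[
c_l=(c_l^1,c_l^2):=(\jb{\xi_l}q_{\xi_l},p_{\xi_l})
\]
by the matrix
\[
\mathsf F=\begin{pmatrix}C_l&iS_l\\-iS_l&C_l\end{pmatrix},\qquad C_l=\tfrac12(\tau_{h_l}+\tau_{-h_l}),\quad S_l=\tfrac12(\tau_{h_l}-\tau_{-h_l}).
\]
Since $C_l^2-S_l^2=I$, we have $\mathsf F^{-1}=\overline{\mathsf F}$.

It follows that any fixed finite word in these operations agrees with its model up to an error of the form \eqref{eq:flighterr}.

\textbf{Step 3. A commutator.}
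Let the state have frequencies in $\Xi$, and let $\varphi$ have frequencies among $\pm\xi_l,\pm2\xi_l$. The kick may create frequencies outside $\Xi$, but only in the velocity. By \eqref{eq:generic} and Lemma \ref{lem:pulse}, some pulse acts as $I$ on $\Xi$ and as $-I$ on these new frequencies. Apply half of the kick, then this pulse, then the other half. In the model, the result is the kick with all frequencies outside $\Xi$ deleted. We call this word a \emph{filtered kick}.

The filtered kick with $\varphi=\sum_l2\Real(\alpha_le^{ik\xi_l\cdot x})$ has the model
\[
\mathsf K(\alpha):\qquad c_l^2\mapsto c_l^2+\alpha_lq_0,\qquad p_0\mapsto p_0+\sum_l2\jb{\xi_l}^{-1}\Real(\overline{\alpha_l}\,c_l^1).
\]
The one with $\varphi=\sum_l2\jb{\xi_l}\cos(2k\xi_l\cdot x)$ has the model $\mathsf L:c_l^2\mapsto c_l^2+\overline{c_l^1}$, which fixes $Z_0$. Let $\mathsf J$ fix $Z_0$ and send $c_l$ to $(c_l^2,-c_l^1)$. Both $\mathsf J$ and $\mathsf J^{-1}$ are models of pulses.

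On the real and imaginary parts of $c_l$, the map $\mathsf{JL}$ acts by matrices of $SL_2(\R)$ with traces $1$ and $-1$. Their cubes are $-I$ and $I$. Thus $\mathsf R=(\mathsf{JL})^3$ is the map $c_l\mapsto-\overline{c_l}$. Consequently $\mathsf F^{-1}=\mathsf{RFR}$ is the model of a word containing one flight.

Let $|\eta|\le1$, let $\mathsf H$ be $\mathsf F$ or $\mathsf{JF}$, and let $H_l$ be its upper right entry on $c_l$. The upper right entry of $\mathsf H^{-1}$ is $-H_l$. Put
\[
\mathsf K_1=\mathsf K\big((\eta\jb{\xi_l}/2)_l\big),\qquad \mathsf K_2=\mathsf H^{-1}\mathsf K(\eta\beta)\mathsf H .
\]
Each $\mathsf K_j$ has the form $(q_0,p_0,c)\mapsto(q_0,p_0+N_jc,c+L_jq_0)$ with $N_jL_j=0$. Starting from $c=0$, apply $\mathsf K_1,\mathsf K_2,\mathsf K_1^{-1},\mathsf K_2^{-1}$ in this order. We return to $c=0$, and $p_0$ has increased by
\[
(N_2L_1-N_1L_2)q_0=\eta^2\sum_l\Real\big((\overline{\beta_l}H_l+H_l\beta_l)q_0\big).
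\]
For $\mathsf H=\mathsf F$ and $\beta_l=i\gamma_l$, the $l$-th operator in this sum is $\gamma_lS_l-S_l\gamma_l$. For $\mathsf H=\mathsf{JF}$ and $\beta_l=\gamma_l$, it is $\gamma_lC_l+C_l\gamma_l$. Together these add up to $B$.

Let $W(\eta)$ be the exact propagator of the word formed by these two commutators. It contains eight flights. Regarding $M$ as a state with the single frequency $0$, we have proved
\begin{equation}\label{eq:E1}
\|(W(\eta)-P_{k\eta^2B})M\|_k\le C\min\big(\|M\|_k,\ k^{-1}\|A^2M\|_k\big),\qquad|\eta|\le1 .
\end{equation}
The vector on the left is a polynomial in $\eta$ of fixed degree. Its increment between $0$ and $\eta$ therefore obeys \eqref{eq:E1} with an extra factor $|\eta|$.

Let $G$ be the propagator of the eight flights alone. For $\eta=0$, each subword between flights has a model that fixes states of frequency $0$. Telescoping and \eqref{eq:pulseerr} give
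\[
\|(W(0)-G)M\|_k\le C\min\big(\|M\|_k,\ k^{-1}\|AM\|_k+k^{-2}\|A^2M\|_k\big).
\]
Now fix $\eta=\nu^{-1/2}$, so that $k\eta^2=\nu$. Split $M$ spectrally at $A=\nu$ in the bound for the increment, and at $A=k$ in the last bound. We obtain
\begin{equation}\label{eq:W}
W(\eta)=G+(P_{\nu B}-I)+\mathcal E,\qquad\|\mathcal EM\|_k\le C\|\epsilon_\nu(A)M\|_k,
\end{equation}
where $\epsilon_\nu(s)=\min(1,s/k)+\nu^{-1/2}\min(1,s^2/k)$.

\textbf{Step 4. Raising and lowering the potential.}
Let $y^\mu=(\Omega_\mu^{1/2}m,\Omega_\mu^{-1/2}v)$, so that $\|M\|_\mu=\|\Omega_\mu^{1/2}y^\mu\|_{L^2}$. Choose a pulse $c$ with transfer matrix $\operatorname{diag}(2^{-1/2},2^{1/2})$ at $0$, and apply the potential $\mu^2c(\mu t)$. On the eigenspace $A=s$, the final value of $y^{2\mu}$ is $R(s/\mu)$ times the initial value of $y^\mu$. The matrix $R(z)$ is a smooth function of $z^2$, and $R(0)=I$. For $z\ge1$, the energy estimate in $\|\cdot\|_\mu$ gives $|R(z)|\le1+C/z$ in operator norm. Hence
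\[
|R(z)|\le1+C\min(z^2,z^{-1}),\qquad|R(z)-I|\le Cz^2 .
\]
The sum of $\min(z^2,z^{-1})$ over a dyadic sequence is bounded by an absolute constant. So products of these matrices over consecutive dyadic values of $\mu$ are uniformly bounded.

Let $E$ be the propagator of the pulses with $\mu=\nu,2\nu,\dots,k/2$, in this order. Define $E'$ in the same way, going down from $k$ to $\nu$, by means of a pulse with the inverse transfer matrix at $0$. Both have duration $O(1/\nu)$. As maps $y^\nu\mapsto y^k$ and $y^k\mapsto y^\nu$, they are given by matrices of the form
\begin{equation}\label{eq:matrix}
I+O\big(\min(1,s^2/\nu^2)\big).
\end{equation}
The same holds for $G$ in the coordinates $y^k$, since it is the rotation by $8t_0(k^2+s^2)^{1/2}$. In particular, for any bounded function $g$,
\begin{equation}\label{eq:EE}
\|g(A)EM\|_k\le C\|g(A)(\Omega_k\Omega_\nu)^{1/2}A^{-1}M\|,\qquad\|E'M\|\le C\|M\|_k .
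\end{equation}

\textbf{Step 5. Proof that $E'W(\eta)E\to P_B$.}
We treat the three terms of \eqref{eq:W} in turn, for a fixed $M=(m,v)\in\cH$. By \eqref{eq:matrix},
\[
\|(E'GE-I)M\|\le C\|\min(1,A^2/\nu^2)M\|_\nu\le C\|\min(1,A/\nu)M\|\to0 .
\]

By \eqref{eq:EE}, the term $E'\mathcal EE$ is controlled by the multiplier $\epsilon_\nu(s)(\Omega_k\Omega_\nu)^{1/2}/s$. Up to a constant, this is at most
\[
\nu^{-1/2}+s/\nu\ \ \text{ for }s\le\nu,\qquad(s/k)^{1/2}+(\nu/s)^{1/2}\ \ \text{ for }\nu\le s\le k,\qquad1\ \ \text{ for }s\ge k .
\]
It is uniformly bounded and tends to $0$ for each $s$. Hence $E'\mathcal EEM\to0$.

The remaining term is $E'(0,\nu^{1/2}B\tilde m)$, where $\tilde m$ is $\nu^{1/2}$ times the displacement of $EM$. If $(R_{ij})$ is the matrix \eqref{eq:matrix} of $E$, then
\[
\tilde m=(\nu\Omega_\nu/\Omega_k)^{1/2}\big(R_{11}m+R_{12}\Omega_\nu^{-1}v\big).
\]
Put $\Lambda=(\Omega_\nu/\nu)^{1/2}$. We have $(\nu\Omega_\nu/\Omega_k)^{1/2}\le\Lambda$, both sides tend to $1$ on each eigenspace, and $\Lambda^2\le2A$. Dominated convergence gives $\Lambda(\tilde m-m)\to0$ in $L^2$. In the same way,
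\[
\|E'(0,\nu^{1/2}g)\|\le C\|\Lambda g\|,\qquad E'(0,\nu^{1/2}g)\to(0,g)\quad\text{for }g\in D(A).
\]
Since $B$ is bounded on $L^2$ and on $D(A)$, interpolation gives $\|\Lambda Bg\|\le C\|\Lambda g\|$. Hence $E'(0,\nu^{1/2}B\tilde m)\to(0,Bm)$, as required.

\textbf{Step 6. The nonlinear term.}
Apply the same potentials and kicks to the nonlinear equation, with initial states in a bounded set. In each of the three stages we bound the displacement by Gr\"onwall's inequality, and then bound the Duhamel term. By \eqref{eq:EE}, $\|EM\|_k\le C\nu^{3/2}$.

During $E$, the scale $\mu$ increases. By Step 4, linear solutions satisfy $\|m(t)\|\le C(\|m(t')\|+\nu^{-1}\|v(t')\|)$ for $t'\le t$. The nonlinear solution therefore has $\|m(t)\|\le C$. A source $(0,f)$ is propagated to the end of this stage with $\|\cdot\|_k$-norm at most $C\nu^{1/2}\|f\|$, because $\Omega_k\le\nu\Omega_\nu$. The duration is $O(1/\nu)$, so the Duhamel term is $O(\nu^{-1/2})$ in $\|\cdot\|_k$.

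During $W(\eta)$, we have $\|m(t)\|\le k^{-1}\|M(t)\|_k\le C\nu^{-1/2}$. The Duhamel term is again $O(\nu^{-1/2})$ in $\|\cdot\|_k$.

During $E'$, the scale decreases, and linear solutions satisfy $\|M(t)\|_\nu\le C\|M(t')\|_k$ for $t'\le t$. Thus $\|m(t)\|\le C\nu^{1/2}$ during a time $O(1/\nu)$, and the Duhamel term is $O(\nu^{-1/2})$ in $\cH$.

By \eqref{eq:EE}, the nonlinear and linear final states differ by $O(\nu^{-1/2})$ in $\cH$. Pulses and flights are admissible controls, and kicks cost nothing by Lemma \ref{lem:sat}. The total duration is $8t_0+O(1/\nu)$, so $\T(P_B)\le8t_0$.
\end{proof}

\subsection{Controlling displacement and velocity together}\label{sub:disp}
In this subsection, constants in bounds for radii and costs depend only on $d$.

\begin{lem}\label{lem:dil}
\leavevmode
\begin{enumerate}[\rm(a)]
\item Let $S$ be symmetric. If $S$ and $S^{-1}$ are bounded on $L^2_\omega$ and $H^1_\omega$ and have radius at most $r$, then $\T(D_S)\le16r$.
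\item Let $\Pi$ be an orthogonal projection of $L^2_\omega$ onto a finite-dimensional subspace of $H^1_\omega$, of radius at most $r$. Put $J_\Pi(m,v)=((I-\Pi)m+\Pi v,\,(I-\Pi)v-\Pi m)$. Then $\T(J_\Pi^{\pm1})\le Cr$.
\end{enumerate}
\end{lem}

\begin{proof}
Lemma \ref{lem:tau} with $g=(S-I)m$ gives $P_{(S^{-1}-I)/\tau}\,\cS_\tau P_{(S-I)/\tau}\to D_S$. Together with Proposition \ref{prop:kick}, this proves (a).

For (b), take $S=I-\Pi+\sqrt\tau\,\Pi$. Lemma \ref{lem:tau}, applied to $(Sm,(I-\Pi)v,\sqrt\tau\,\Pi v)$, gives $D_S^{-1}\cS_\tau D_S\to P'_\Pi$. Finally, $J_\Pi=P_{-\Pi}P'_\Pi P_{-\Pi}$ and $J_\Pi^{-1}=J_\Pi^3$.
\end{proof}

\subsubsection{Making room}
Fix $r>0$, and tile $\R^d$ by a grid of cubes $Q$ of side $r$, called \emph{cells}. Let $x_Q$ be the center of $Q$, and let $B_Q=B(x_Q,r/4)$.

For each $j_0$, the space $L^2(dx)$ has an orthonormal basis of compactly supported $C^2$ scaling functions of level $j_0$ and wavelets of levels $j\ge j_0$. In this basis, the squared $H^1$ norm is equivalent to the sum of the squared coefficients with weights $4^j$ \cite{Dau,Mey}. Take $j_0$ so large that all supports have diameter less than $r/4$. Multiplying by $\omega^{-1/2}$ gives an orthonormal basis $(e_i)$ of $L^2_\omega$. Let $j(i)$ be the level of $e_i$, and assign to $i$ a cell $Q(i)$ that meets $\supp e_i$. The cells enlarged by $r/4$ have bounded overlap, so
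\begin{equation}\label{eq:wave}
\|Am\|^2\asymp\sum_i\big(4^{j(i)}+|x_{Q(i)}|^2\big)\jb{m,e_i}^2,
\end{equation}
with constants that may depend on $r$ and $j_0$. Moreover,
\begin{equation}\label{eq:central}
e_i=0\ \text{ on }B_Q\qquad\text{if }Q(i)\ne Q .
\end{equation}
An operator that maps the span of each cell into itself has radius at most $Cr$.

A cell has $O(2^{jd})$ indices of level $j$. For large $j$, at least a fixed multiple of $2^{jd}$ of them have $e_i$ supported in $B_Q$. So for some integer $j_1$ there are two injections $\iota_1,\iota_2$ of the index set with the following properties. They have disjoint ranges, preserve cells, raise levels by $j_1$, and satisfy $\supp e_{\iota_\alpha(i)}\subset B_{Q(i)}$. Put
\[
V_\alpha e_i=e_{\iota_\alpha(i)},\qquad\mathbf V_\alpha(m,v)=(V_\alpha m,V_\alpha v).
\]
By \eqref{eq:wave}, $V_\alpha$ and $V_\alpha^*$ are bounded on $H^1_\omega$.

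\begin{lem}\label{lem:room}
For every family $X$ and $\alpha=1,2$, we have $\T(X,\mathbf V_\alpha X)+\T(\mathbf V_\alpha X,X)\le Cr$.
\end{lem}

\begin{proof}
Let $I_n\subset I_n'$ be the finite sets of indices with $|x_{Q(i)}|\le n$ and with levels at most $n$ and $n+j_1$, respectively. Extend $\iota_\alpha|_{I_n}$ to a cell-preserving permutation of $I_n'$, and by the identity elsewhere. Let $\pi_n$ be the corresponding orthogonal operator. The permutation is a product of two cell-preserving involutions of $I_n'$, and involutions give symmetric operators. So $\T(D_{\pi_n}^{\pm1})\le Cr$ by Lemma \ref{lem:dil}(a).

Both $\pi_n$ and $\pi_n^{-1}V_\alpha$ raise levels by at most $j_1$. By \eqref{eq:wave} they are uniformly bounded on $H^1_\omega$. Testing on the basis gives $D_{\pi_n}\to\mathbf V_\alpha$ and $D_{\pi_n}^{-1}\mathbf V_\alpha\to I$.
\end{proof}

\subsubsection{A proposition on local symplectic maps}

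\begin{prop}\label{prop:sympl}
There is $C_1=C_1(d)$ such that $\T(\mathsf U)\le C_1r$ for every bounded linear symplectic automorphism $\mathsf U$ of $\cH$ of radius at most $r$.
\end{prop}

\begin{proof}
We first show that the following maps cost $O(r)$ when $B$ and $N$ have radius $O(r)$:
\begin{itemize}
\item $P'_B$, for $B:L^2_\omega\to H^1_\omega$ bounded and symmetric;
\item $D_{I+N}$, for $N=V_\alpha N_0V_\beta^*$ with $\alpha\ne\beta$ and $N_0$ bounded on $L^2_\omega$ and $H^1_\omega$.
\end{itemize}
By \eqref{eq:wave} we may replace $B$ and $N$ by $\Pi B\Pi$ and $\Pi N\Pi$, where $\Pi$ projects onto finitely many $e_i$. With $\Pi'=\Pi V_\alpha V_\alpha^*$, we then have
\[
P'_B=J_\Pi^{-1}P_{-B}J_\Pi,\qquad D_{I+N}=J_{\Pi'}^{-1}P_{-N-N^*}J_{\Pi'} .
\]
Proposition \ref{prop:kick} and Lemma \ref{lem:dil}(b) give the claim.

Since $\mathsf U$ is symplectic,
\[
\mathsf U=\begin{pmatrix}\mathsf a&\mathsf b\\ \mathsf c&\mathsf d\end{pmatrix},\qquad
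\mathsf U^{-1}=\begin{pmatrix}\mathsf d^*&-\mathsf b^*\\-\mathsf c^*&\mathsf a^*\end{pmatrix},
\]
where stars denote formal adjoints. Both matrices are bounded on $\cH$, all entries have radius at most $r$, and $\mathsf a\mathsf b^*$ and $\mathsf d\mathsf c^*$ are symmetric. On states $\mathbf V_1(m,v)+\mathbf V_2(q,p)$, written $(m,v,q,p)$, consider the moves
\begin{align*}
&(1)\ \ q\mapsto q+\mathsf am,\ \ v\mapsto v-\mathsf a^*p, &&(2)\ \ q\mapsto q+\mathsf bv,\ \ m\mapsto m+\mathsf b^*p,\\
&(3)\ \ p\mapsto p+\mathsf cm,\ \ v\mapsto v+\mathsf c^*q, &&(4)\ \ p\mapsto p+\mathsf dv,\ \ m\mapsto m-\mathsf d^*q,\\
&(5)\ \ p\mapsto p-\mathsf d\mathsf c^*q, &&(6)\ \ q\mapsto q+\mathsf a\mathsf b^*p.
\end{align*}
Each is a kick or one of the two maps above, so each costs $O(r)$.

Let $(m',v')=\mathsf U(m,v)$. Moves (1) to (5), in this order, send $(m,v,0,0)$ to $(-\mathsf b^*v',\mathsf a^*v',m',v')$. Moves (1), (2), (6) then send this state to $(0,0,m',v')$. Thus $\T(\mathbf V_1X,\mathbf V_2\mathsf UX)\le Cr$, and Lemma \ref{lem:room} completes the proof.
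\end{proof}

In particular, the linear wave group can be run backwards. This isolates the activation.

\begin{lem}\label{lem:nonlin}
Let $O\subset\R^d$ be open and let $\tau,R>0$. The map $(m,v)\mapsto(m,v+\tau R\,\mathbf 1_O\,\sigma(Rm))$ costs at most $(C_1+1)\tau$.
\end{lem}

\begin{proof}
The map $e^{-\delta\mathcal X}$ has radius at most $\delta$, so $G_\delta=e^{-\delta\mathcal X}\cS_\delta$ costs at most $(C_1+1)\delta$. Let $\Psi_t(m,v)=(m,v+t\sigma(m))$. Duhamel's formula gives $G_\delta=\Psi_\delta+o(\delta)$ on compact sets. By the product formula, $\T(\Psi_\tau)\le(C_1+1)\tau$.

If $\gamma\in W^{1,\infty}$ and $\inf\gamma>0$, then $D_\gamma^{\pm1}$ cost nothing, and $D_\gamma^{-1}\Psi_\tau D_\gamma$ adds $\tau\gamma\sigma(\gamma m)$ to $v$. Let $\gamma\to R\mathbf 1_O$ pointwise and boundedly.
\end{proof}

\subsection{Controlling a family inside a ball}\label{sub:local}

\subsubsection{Blocks}
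A \emph{block} is a continuous map $Y:K\to H^1(\R^d)\times L^2(\R^d)$, for Lebesgue measure, whose values are supported in one compact set. Convergence of blocks means uniform convergence with supports in a fixed compact set.

A \emph{placement} in an open ball $U$ is an orientation-preserving smooth embedding $\kappa:\R^d\to U$. It induces the isometry
\[
\kappa_*f=\Big(\big((\omega\circ\kappa)\det D\kappa\big)^{-1/2}f\Big)\circ\kappa^{-1}
\]
from $L^2$ into $L^2_\omega$, with extension by zero. Acting on both components, $\kappa_*$ turns blocks into families.

\begin{definition}\label{def:rs}
For blocks $Y,Y'$, we write $Y\rs Y'$ if there is a constant $C$ such that
\[
\T(X+\kappa_*Y,\ X+\kappa_*Y')\le C\rho
\]
for every ball $U$ of any radius $\rho$, every placement $\kappa$ in $U$, and every family $X$ vanishing on $U$.
\end{definition}

This relation is transitive. By the disc theorem \cite{Pal}, two placements in $U$ agree on a given closed ball after composition with a compactly supported diffeomorphism of $U$. Such a diffeomorphism induces a unitary operator $S$ on $L^2_\omega$. The map $D_S$ fixes $X$, and costs at most $2C_1\rho$ by Proposition \ref{prop:sympl}. So it suffices to check Definition \ref{def:rs} for one placement in each ball.

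The next lemma shows that the constant can always be taken to be $4C_1$. Arbitrarily long chains of steps therefore take no extra time.

\begin{lem}\label{lem:zeno}
Let $Y_j\rs Y_j'$ for $1\le j\le n$. Let $\kappa_j$ be placements in disjoint balls $U_j$ of radius $\rho$, and let $X$ vanish on these balls. Then
\[
\T\Big(X+\sum_j\kappa_{j*}Y_j,\ X+\sum_j\kappa_{j*}Y'_j\Big)\le4C_1\rho .
\]
\end{lem}

\begin{proof}
One diffeomorphism, which moves points by at most $2\rho$, replaces all the $\kappa_j$ by placements in balls $U_j'\subset U_j$ of radius $\rho'$. Transform the blocks there, one after another, and then undo the diffeomorphism. The cost is $4C_1\rho+O(\rho')$. Let $\rho'\to0$.
\end{proof}

Call a bounded linear symplectic automorphism $\mathsf U$ of $H^1\times L^2$ \emph{elementary} if $\mathsf U-I=\chi(\mathsf U-I)\chi$ for some $\chi\in C_c^\infty$. For an open ball $O$ and $t,R>0$, put
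\[
N_{t,R}(m,v)=(m,\ v+t\,\mathbf 1_O\,\sigma(Rm)).
\]

\begin{lem}\label{lem:rules}
\leavevmode
\begin{enumerate}[\rm(a)]
\item If $Y\rs Y_n$ for all $n$ and $Y_n\to Y'$, then $Y\rs Y'$.
\item Let $Y\rs Y'$, both supported in an open ball on which the block $Z$ vanishes. Then $Y+Z\rs Y'+Z$.
\item If $\mathsf U$ is elementary, then $Y\rs\mathsf UY$.
\item If $\mathsf U_n,\mathsf U_n'$ are elementary, $t_n/R_n\to0$ and $\mathsf U_n'N_{t_n,R_n}\mathsf U_nY\to Y'$, then $Y\rs Y'$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from the uniform constant in Lemma \ref{lem:zeno}. For (b), choose a placement that is a homothety on a large ball, and regard the image of $Z$ as part of $X$. For (c), transport $\mathsf U$ by the placement and extend it by the identity. The resulting map has radius at most $2\rho$, so it costs at most $2C_1\rho$.

For (d), choose a placement with $\kappa(y)=\Phi^{-1}(y_0+\epsilon y)$ near $\overline O$. The weight in $\kappa_*$ is then a constant $\gamma$ on $O$. So $N_{t,R}$ corresponds to the map of Lemma \ref{lem:nonlin} on $\kappa(O)$, with $R/\gamma$ in place of $R$ and with $\tau=\gamma^2t/R$. The total cost is $4C_1\rho+o(1)$.
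\end{proof}

We record three uses of these rules.

\emph{Juxtaposition.} Let $O$ and $O+h$ be disjoint balls. Rotate the pairs $(m(y),m(y+h))$ and $(v(y),v(y+h))$, for $y\in O$, by an angle that is a function in $C_c^\infty(O)$. This map is elementary. With the angle $\pi/2$ on the support of a block, it moves the block from $O$ to an empty ball $O+h$. We write $Y\oplus Z$ for a sum of translates of $Y$ and $Z$ supported in disjoint balls. Any two such sums are related by $\rs$.

\emph{Erasure.} We have $(m,0)\rs0$ and $(0,v)\rs0$. Indeed, apply $D_\gamma^{\pm1}$, where $\gamma>0$ is smooth, equals $\epsilon$ on the support and equals $1$ far away. Then let $\epsilon\to0$.

\emph{Arrays.} Let $q_j,p_j\in C(K)$, and let $e_1,\dots,e_n\in H^1$ be compactly supported and orthonormal in $L^2$. We call the block $\sum_j(q_je_j,p_je_j)$ an \emph{array}, and denote it by $[q_1,p_1]\oplus\dots\oplus[q_n,p_n]$. Changes of the orthonormal system and symplectic matrices on $\R^{2n}$ are realized by elementary maps.

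\subsubsection{A Stone--Weierstrass lemma}

\begin{lem}\label{lem:SW}
Let Assumption \ref{asp} hold. Let $\cA\subset C(K)$ be a closed subspace such that $\sigma(f)\in\cA$ for all $f\in\cA$. Suppose that for each relation $(a,b,\lambda)$, some $f\in\cA$ has $f(a)\ne\lambda f(b)$. Then $\cA=C(K)$.
\end{lem}

\begin{proof}
The functions of $\cA$ have no common zero. This settles the case of a single point, so let $\sigma$ be nonlinear. Suppose that $a\neq b$ and $f(a)=\lambda f(b)$ for all $f\in\cA$. Applying this to $\sigma(f)$ gives $\lambda\in G_\sigma$, which is excluded. Hence $f\mapsto(f(a),f(b))$ maps $\cA$ onto $\R^2$ whenever $a\neq b$.

Suppose $\cA\ne C(K)$. Let $\mu$ be an extreme point of the unit ball of the annihilator $\cA^\perp$. Choose $f_1,\dots,f_n\in\cA$ without a common zero. For $f\in\cA$, Fubini's theorem shows that $f+\sum c_jf_j$ is nonzero $|\mu|$-a.e.\ for almost every $c\in\R^n$. So the functions that are nonzero $|\mu|$-a.e.\ are dense in $\cA$.

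Take such an $f$ and any $g\in\cA$. The function $\int_0^1\sigma(sf+tg)\,ds$ lies in $\cA$ and is uniformly Lipschitz in $t$. Where $f\ne0$, it equals $f^{-1}\int_{tg}^{f+tg}\sigma$, whose derivative at $t=0$ is $g\sigma(f)/f$. Hence $h\mu\in\cA^\perp$ for the bounded function $h=\sigma(f)/f$.

After an affine change of $h$, we have $0<h<1$. The decomposition $\mu=h\mu+(1-h)\mu$ and extremality force $h$ to be constant $|\mu|$-a.e. By continuity and density,
\[
f(a)\sigma(f(b))=f(b)\sigma(f(a))\qquad\text{for all }a,b\in\supp\mu,\ f\in\cA .
\]
The support of $\mu$ has at least two points, since $\cA$ has no common zero. Thus $\sigma$ is linear, a contradiction.
\end{proof}

\subsubsection{A proposition on local controllability}

\begin{prop}\label{prop:block}
Let Assumption \ref{asp} hold, and let $Y$ be a block that satisfies no relation on $\R^d$. Then $Y\rs Y'$ for every block $Y'$.
\end{prop}

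\begin{proof}
Call a block $Z$ \emph{creatable} if $Y\rs Y\oplus Z$. By Lemma \ref{lem:rules}, creatable blocks are closed under limits, under $\oplus$ and under $\rs$. We show that every block is creatable, and then erase $Y$.

\textbf{Step 1. Blocks with zero velocity.}
Let $\cA$ be the closed set of all $f\in C(K)$ such that $[f,0]$ is creatable. It is a subspace, because
\[
[f,0]\oplus[g,0]\rs[f+cg,0]\oplus[g,0]\rs[f+cg,0].
\]
Write $Y=(m,v)$. Take $\psi\in C_c^\infty$, a unit vector $e\in C_c^\infty$ supported far from $Y$ and $\psi$, and $N=\jb{\cdot,\psi}e$. The elementary maps $D_{I+N}$ and $P'_{N+N^*}$ show that $a\mapsto\jb{m^a,\psi}$ and $a\mapsto\jb{v^a,\psi}$ lie in $\cA$.

Next let $f\in\cA$. Choose $\chi\in C_c^\infty$ equal to $1$ on a ball $O$, and a unit vector $\psi\in C_c^\infty$ with $\jb{\chi,\psi}=0$ and $c=\jb{\mathbf 1_O,\psi}\ne0$. With $S_t=I+(t-1)\jb{\cdot,\psi}\psi$, we have
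\[
D_{S_t}N_{t,1}(f\chi,0)\to(f\chi,\ c\,\sigma(f)\psi)\qquad\text{as }t\to0 .
\]
So $[\|\chi\|f,0]\oplus[0,c\sigma(f)]$ is creatable. Erase the first entry and rotate the second to get $\sigma(f)\in\cA$.

By Lemma \ref{lem:SW}, $\cA=C(K)$. Every block with zero velocity is a limit of arrays with zero velocity, and is therefore creatable.

\textbf{Step 2. Only the symplectic products matter.}
Put $(f\wedge g)(a,b)=f(a)g(b)-g(a)f(b)$. To an array $z=\bigoplus[q_j,p_j]$ we attach the kernel $\Gamma_z=\sum q_j\wedge p_j$. If $\Gamma_z=0$, the values of $z$ span an isotropic subspace of $\R^{2n}$. A symplectic matrix sends it into $\{p=0\}$. So $z$ is creatable, and $z\rs0$.

Now let $z$ be creatable and $\Gamma_{z'}=\Gamma_z$. Put $\bar z=\bigoplus[q_j,-p_j]$. Both $\bar z\oplus z'$ and $z\oplus\bar z$ have zero kernel. Create $z$, create $\bar z\oplus z'$, and erase $z\oplus\bar z$. This shows that $z'$ is creatable.

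Let $\mathcal G$ be the set of kernels of creatable arrays. It is closed under addition, and an array is creatable exactly when its kernel lies in $\mathcal G$. If $K$ is a point, all kernels vanish and we may go to Step 5. In Steps 3 and 4, $\sigma$ is nonlinear.

\textbf{Step 3. If $fg=0$, then $f\wedge g\in\mathcal G$.}
By the Arzel\`a--Ascoli theorem, $\sigma(R\,\cdot)/R$ converges uniformly on $[0,1]$ to a Lipschitz function $\sigma_\infty$, along a sequence $R\to\infty$. Since $\sigma$ is not linear, there is $s_0\in\R$ with $\sigma(s_0)\ne s_0\sigma_\infty(1)$. Take an even function $w\in C_c^\infty(B(0,1/2))$ with $0\le w\le1$, and set
\[
w_\vartheta=w(\cdot-\vartheta\mathbf e_1),\qquad\psi_s=\sigma(sw_1)-s\,\sigma_\infty(w_1),\qquad u(\vartheta)=\jb{w_\vartheta,\psi_{s_0}} .
\]
Then $\psi_0=0$ and $u(0)=0$. We choose $w$ so close in $L^2$ to the indicator function of $B(0,1/2)$ that $u(1)\ne0$.

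Let $O=B(0,2)$. The functions $w$ and $\sigma(Rw)$ are real and even, and $\widehat w\ne0$ a.e. Truncating $\widehat{\sigma(Rw)}/\widehat w$ gives a bounded, real, even Fourier multiplier $C_R$ with $\|C_Rw-\sigma(Rw)\|\le1/R$. The operator $B_R=\mathbf 1_OC_R\mathbf 1_O$ is bounded and symmetric. By translation invariance,
\begin{equation}\label{eq:BR}
\|B_Rw_\vartheta-\sigma(Rw_\vartheta)\|\le1/R\qquad\text{for }0\le\vartheta\le1 .
\end{equation}
Thus one linear kick cancels the activation on all these translates at once.

Let $f,g\in C(K)$ satisfy $0\le f\le1$ and $fg=0$, and let $t>0$. We claim that, for any velocity $v$ supported in $O$,
\begin{equation}\label{eq:gain}
(w_f,v)\oplus[g,0]\rs(w_f,\ v+t\psi_g)\oplus[g,0].
\end{equation}
Represent $[g,0]$ with a unit vector $e$ supported far from $O$, and let $N=\jb{\cdot,e}w_1$. The map $D_{I+N/R}$ changes the velocity by $O(1/R)$, and makes the displacement on $O$ equal to $w_f+gw_1/R$. Where $g\ne0$ we have $f=0$, and $w_0$, $w_1$ have disjoint supports. So $N_{t,R}$ adds exactly $t\sigma(Rw_f)+t\sigma(gw_1)$ to the velocity. By \eqref{eq:BR}, the kick $P_{-tB_R}$ then subtracts
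\[
t\sigma(Rw_f)+tg\,\sigma(Rw_1)/R+O(1/R).
\]
Letting $R\to\infty$ and using Lemma \ref{lem:rules}(d) proves \eqref{eq:gain}.

We now average. For $h\in C(K)$ with $0\le h\le1$, put $h_l=\min(1,(nh-l)_+)$ for $0\le l<n$. At each point, at most one $h_l$ differs from both $0$ and $1$. Hence, for any continuous map $F$ from $[0,1]$ to a normed space with $F(0)=0$,
\begin{equation}\label{eq:cake}
\frac1n\sum_{l}F(h_l)\to h\,F(1)\qquad\text{uniformly on }K .
\end{equation}
Suppose that also $0\le g\le1$. The block $(w_f,0)$ is creatable by Step 1. Apply \eqref{eq:gain} successively with $s_0g_l$ in place of $g$ and $t/n$ in place of $t$, creating and erasing $[s_0g_l,0]$ each time. By \eqref{eq:cake}, the block $(w_f,tg\psi_{s_0})$ is creatable.

Let $\Pi$ be the orthogonal projection onto $\psi_{s_0}\in H^1$. Take a smooth $\gamma>0$ equal to $\epsilon$ on $O$ and to $1$ far away. Apply $D_S$ with $S=\Pi+\gamma(I-\Pi)$, and let $\epsilon\to0$. We find that the array $(\Pi w_f,tg\psi_{s_0})$ is creatable. Its kernel is $t\,u(f)\wedge g$.

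Apply this with $f_l$ and $t/n$, and add the kernels. By Step 2, $[\frac1n\sum_lu(f_l),tg]$ is creatable. By \eqref{eq:cake}, $t\,u(1)\,f\wedge g\in\mathcal G$ for all $t>0$. Exchanging $f$ and $g$ gives the other sign. Splitting into positive and negative parts, we conclude that $\mathcal G$ contains
\[
\mathcal N=\operatorname{span}\{f\wedge g:\ f,g\in C(K),\ fg=0\}.
\]

\textbf{Step 4. Every $[f,g]$ is creatable.}
For $\delta>0$ and $i\in\Z^2$, put
\[
\chi_i=\big(1-|f/\delta-i_1|\big)_+\big(1-|g/\delta-i_2|\big)_+ .
\]
These functions form a finite partition of unity on $K$, and $(f,g)=\sum_i\delta i\,\chi_i$. Therefore
\[
f\wedge g=\frac{\delta^2}{2}\sum_{i,j}\det(i,j)\,\chi_i\wedge\chi_j .
\]
If $|i-j|_\infty\ge2$, then $\chi_i\wedge\chi_j\in\mathcal N$. For $o\in\{-1,0,1\}^2$ and a class $c\in\Z^2/3\Z^2$, set
\[
f_{o,c}=\frac{\delta^2}2\sum_{i\in c}\det(i,o)\chi_i,\qquad g_{o,c}=\sum_{i\in c}\chi_{i+o}.
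\]
Distinct $i,i'\in c$ satisfy $|i-i'-o|_\infty\ge2$. It follows that
\[
f\wedge g-\sum_{o,c}f_{o,c}\wedge g_{o,c}\in\mathcal N .
\]
By Steps 2 and 3, the array
\[
[f,g]\oplus\bigoplus_{o,c}\big[-\delta^{-1/2}f_{o,c},\ \delta^{1/2}g_{o,c}\big]
\]
is creatable. It has $82$ entries for every $\delta$, so we may use a fixed orthonormal system. Since $\delta|i|$ is bounded when $\chi_i\not\equiv0$, we have $|f_{o,c}|\le C\delta$. Also $|g_{o,c}|\le1$. Letting $\delta\to0$ shows that $[f,g]$ is creatable.

\textbf{Step 5. Erasing the input.}
All arrays are creatable, and hence so are all blocks. In particular $Y\rs Y\oplus\bar Y\oplus Y'$, where $Y=(m,v)$ and $\bar Y=(m,-v)$. A rotation by $\pi/4$ between the first two balls turns $Y\oplus\bar Y$ into $(\sqrt2m,0)\oplus(0,\pm\sqrt2v)$. Both of these blocks can be erased.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:short}]
Let $X'$ be the target, and fix $r>0$. Decompose
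\[
\mathbf V_1X=\sum_QX_Q,\qquad\mathbf V_1X'=\sum_QX'_Q
\]
according to cells. By \eqref{eq:wave}, both series converge uniformly on $K$. Their terms are supported in $\overline{B_Q}$. A diffeomorphism $\kappa_Q$ of $\R^d$ onto $B(x_Q,r/2)$ therefore gives $X_Q=\kappa_{Q*}Y_Q$ and $X_Q'=\kappa_{Q*}Y_Q'$ for some blocks $Y_Q,Y'_Q$.

If $Y_Q$ satisfied a relation on $\R^d$, then by \eqref{eq:central} the family $X$ would satisfy it on $B_Q$. This is excluded because $T_*(X)=0$. So $Y_Q\rs Y'_Q$ by Proposition \ref{prop:block}.

By Lemma \ref{lem:zeno}, any finite number of terms $X_Q$ can be replaced by $X_Q'$ at a total cost of at most $2C_1r$. In the limit, $\T(\mathbf V_1X,\mathbf V_1X')\le2C_1r$. Lemma \ref{lem:room} now gives $\T(X,X')\le C(d)r$. Since $r$ is arbitrary, $\T(X,X')=0$.
\end{proof}

\subsection{Spreading the data}\label{sub:spread}

\begin{proof}[Proof of Proposition \ref{prop:spread}]
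We work in the flat picture and denote time by $s\in[0,t]$. Potentials are taken in the Banach space $C_0(\R^d\times[0,t])$. Fix a ball $U=B(x_0,\delta)$ and a compact set $\mathcal Z$ of relations. Let $\mathcal O(\mathcal Z)$ be the set of all $\theta$ such that $\cS^\theta_tX_0$ satisfies no relation of $\mathcal Z$ on $U$. This set is open. The set of all relations is a countable union of compact sets, and it is enough to consider countably many balls. By Baire's theorem, it suffices to prove that $\mathcal O(\mathcal Z)$ is dense.

\textbf{Step 1. A light ray from the difference to $U$.}
Fix $\theta$ and a relation $(a,b,\lambda)$, and let $n=m^a-\lambda m^b$. We claim that $n$ does not vanish identically on
\[
\Sigma=\{(x,s):\ 0<s<t,\ \ t-s<|x-x_0|<t-s+\delta\}.
\]
Suppose it does. By continuity in time, the Cauchy data of $n$ at time $t$ vanish on $U$. Take a smooth $\chi$ equal to $1$ for $|x-x_0|\le t-s+\delta/3$ and to $0$ for $|x-x_0|\ge t-s+2\delta/3$. Then $\chi n$ solves \eqref{eq:diff} with zero data at time $t$, so $\chi n=0$. Thus $X_0$ satisfies the relation on $B(x_0,t)$, which contradicts $t>T_*(X_0)$.

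Pick $(x_1,s_1)\in\Sigma\cap\supp n$, and let $e=(x_0-x_1)/|x_0-x_1|$. Then $x_1+(t-s_1)e\in U$. So there are $\psi\in C_c^\infty(U)$ and $\beta\in C_c^\infty(\R^d\times(0,t))$ such that
\begin{equation}\label{eq:I}
\iint\beta\,\alpha\,n\,dx\,ds\ne0,\qquad\text{where }\alpha(x,s)=\psi(x+(t-s)e).
\end{equation}
With $\alpha,\beta$ fixed, \eqref{eq:I} remains true for all potentials in an open neighborhood $\mathcal U$ of $\theta$ and all relations in a compact neighborhood $\mathcal Z'$ of $(a,b,\lambda)$.

\textbf{Step 2. The set $\mathcal O(\mathcal Z')$ is dense in $\mathcal U$.}
Let $\theta'\in\mathcal U$ and $\epsilon>0$. Put
\[
c_k=\cos\big(k(x\cdot e-s)\big),\qquad\theta_k=\theta'+\epsilon\beta c_k .
\]
Suppose that, along a sequence $k\to\infty$, the family $\cS_t^{\theta_k}X_0$ satisfies some $(a_k,b_k,\lambda_k)\in\mathcal Z'$ on $U$. We may assume that these relations converge.

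The corresponding solutions are bounded in energy, hence relatively compact in $C([0,t];L^2)$. Since $\theta_k\to\theta'$ weakly-$*$, uniqueness shows that they converge in this space to the solutions with potential $\theta'$ and the limiting data. So the differences $n_k$ converge to a function $n$ satisfying \eqref{eq:I}. Moreover,
\[
(\partial_s^2+A^2)n_k=F_k-\epsilon\beta c_kn_k,
\]
where $F_k$ converges strongly in $L^2$.

Test this equation against $y_k=\alpha c_k$. Since $\partial_s\alpha+e\cdot\nabla\alpha=0$, we have $(\partial_s^2+A^2)y_k=c_k(\partial_s^2+A^2)\alpha$. Hence
\[
\Big[\jb{\partial_sn_k,y_k}-\jb{n_k,\partial_sy_k}\Big]_{0}^{t}=\iint c_k\big(\alpha F_k-n_k(\partial_s^2+A^2)\alpha\big)-\epsilon\iint c_k^2\,\beta\alpha n_k .
\]
The right-hand side tends to $-\frac\epsilon2\iint\beta\alpha n\ne0$. On the left, the term at $s=t$ vanishes because $\psi$ is supported in $U$. The initial data converge in $H^1\times L^2$, so the term at $s=0$ tends to zero, by one integration by parts and the Riemann--Lebesgue lemma. This contradiction shows that $\theta_k\in\mathcal O(\mathcal Z')$ for large $k$. Since $\epsilon$ is arbitrary, the claim follows.

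\textbf{Step 3. Conclusion.}
For a given $\theta$, cover $\mathcal Z$ by finitely many sets $\mathcal Z'$ from Step 1. The corresponding sets $\mathcal O(\mathcal Z')$ are open, and dense in a common neighborhood of $\theta$. Their intersection lies in $\mathcal O(\mathcal Z)$, so $\theta$ is in the closure of $\mathcal O(\mathcal Z)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of {\rm(i)}]
Choose $\delta>0$ so small that $T-\delta>T_*(X_0)$, that $e^{\delta\Lip\sigma}\le2$, and that $\cS_sX_T$ is within $\varepsilon/2$ of $X_T$ for $0\le s\le\delta$. Proposition \ref{prop:spread} gives $\theta$ such that $X=\cS^\theta_{T-\delta}X_0$ has $T_*(X)=0$. By Proposition \ref{prop:short}, an admissible control of duration at most $\delta/2$ steers $X$ to within $\varepsilon/8$ of $X_T$.

The flow map of this control is Lipschitz. By Lemma \ref{lem:sat}(b), we can precede it by an admissible control of duration in $[T-\delta,T-\delta/2]$, so that $X_0$ is steered to a distance less than $\varepsilon/4$ from $X_T$. The total duration lies in $[T-\delta,T]$. In the remaining time, let the system evolve by $\cS_s$. The final error is less than $2\cdot\varepsilon/4+\varepsilon/2=\varepsilon$.
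\end{proof}

\begin{proof}[Proof of {\rm(ii)}]
If $T<T_*(X_0)$, then $X_0$ satisfies a relation $(a,b,\lambda)$ on a ball of radius $\rho>T$. By \eqref{eq:diff} and finite speed of propagation, every family reached at time $T$ satisfies it on the concentric ball of radius $\rho-T$. So does every limit of such families. This excludes any target with $X_T^a=(1,0)$ and, when $b\ne a$, $X_T^b=0$.

If Assumption \ref{asp} fails, then $\sigma$ is linear and $K$ contains two points $a\ne b$. For every control, the quantity $\jb{m^a,\partial_tm^b}-\jb{\partial_tm^a,m^b}$ is constant in time. A target for which it takes a different value cannot be approximated.
\end{proof}

\section{Conclusion}
The hyperbolic Neural PDE of \cite{BTW} is a universal approximator on compact families of finite-energy inputs, for every nonlinear Lipschitz activation vanishing at the origin and every time $T>T_*$. The threshold has a simple meaning: it is the time needed for every point to receive enough information to tell the samples apart from each other and from zero, up to the symmetries of the activation. Although each flow map is Hamiltonian, no symplectic constraint survives in the uniform closure.

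We have not decided the borderline case $T=T_*>0$. The construction uses large and rapidly switching controls, and gives no useful estimate of their size. Such estimates, and a corresponding theorem for the parabolic model of \cite{BTW}, are natural next questions.

\begin{thebibliography}{99}

\bibitem{AS} A. Agrachev and A. Sarychev, \emph{Navier--Stokes equations: controllability by means of low modes forcing}, J. Math. Fluid Mech. \textbf{7} (2005).

\bibitem{AS2} A. Agrachev and A. Sarychev, \emph{Control on the manifolds of mappings with a view to the deep learning}, arXiv:2008.12702.

\bibitem{ANW} P. Arrighi, V. Nesme and R. Werner, \emph{Unitarity plus causality implies localizability}, J. Comput. System Sci. \textbf{77} (2011).

\bibitem{BPP} K. Beauchard, T. Perrin and E. Pozzoli, \emph{Approximate controllability of a bilinear wave equation and minimum time}, arXiv:2601.19544.

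\bibitem{BTW} A. Bensoussan, M.-B. Tran and B. Wang, \emph{Control and optimization for Neural Partial Differential Equations in Supervised Learning}, arXiv:2506.20764.

\bibitem{CHT} S. Chen, J. He and X.-C. Tai, \emph{Neural flow operators can approximate any operator: abstract frameworks and universal approximations}, arXiv:2605.22557.

\bibitem{Dau} I. Daubechies, \emph{Orthonormal bases of compactly supported wavelets}, Comm. Pure Appl. Math. \textbf{41} (1988).

\bibitem{dB} L. de Branges, \emph{The Stone--Weierstrass theorem}, Proc. Amer. Math. Soc. \textbf{10} (1959).

\bibitem{dLK} K. de Leeuw and Y. Katznelson, \emph{Functions that operate on non-self-adjoint algebras}, J. Analyse Math. \textbf{11} (1963).

\bibitem{DN} A. Duca and V. Nersesyan, \emph{Bilinear control and growth of Sobolev norms for the nonlinear Schr\"odinger equation}, arXiv:2101.12103.

\bibitem{JS} V. Jurdjevic and H. J. Sussmann, \emph{Control systems on Lie groups}, J. Differential Equations \textbf{12} (1972).

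\bibitem{KPS} B. Kazandjian, E. Pozzoli and M. Sigalotti, \emph{Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations}, arXiv:2509.24960.

\bibitem{Mey} Y. Meyer, \emph{Wavelets and Operators}, Cambridge University Press, 1992.

\bibitem{Pal} R. S. Palais, \emph{Extending diffeomorphisms}, Proc. Amer. Math. Soc. \textbf{11} (1960).

\bibitem{Poz} E. Pozzoli, \emph{Small-time global approximate controllability of bilinear wave equations}, J. Differential Equations \textbf{388} (2024); arXiv:2305.11794.

\bibitem{RS} Rakesh and W. W. Symes, \emph{Uniqueness for an inverse problem for the wave equation}, Comm. Partial Differential Equations \textbf{13} (1988).

\bibitem{RZ} D. Ruiz-Balet and E. Zuazua, \emph{Neural ODE control for classification, approximation, and transport}, SIAM Rev. \textbf{65} (2023).

\bibitem{RH} L. Ruthotto and E. Haber, \emph{Deep neural networks motivated by partial differential equations}, J. Math. Imaging Vision \textbf{62} (2020).

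\bibitem{SM} A. S{\o}rensen and K. M{\o}lmer, \emph{Entanglement and quantum computation with ions in thermal motion}, Phys. Rev. A \textbf{62} (2000).

\bibitem{ZAF} M. Zakwan, M. d'Angelo and G. Ferrari-Trecate, \emph{Universal approximation property of Hamiltonian deep neural networks}, arXiv:2303.12147.

\end{thebibliography}

\end{document}
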